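\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lo}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\NP}{\lo{NP}}
\newcommand{\PSPACE}{\lo{PSPACE}}
\newcommand{\EXP}{\lo{EXP}}
\newcommand{\AEXP}{\ensuremath{\mathsf{AEXP}_{poly}}}
\newcommand{\AEEXP}{\ensuremath{\mathsf{A2EXP}_{poly}}}
\newcommand{\RMLE}{RML$^{\exists_r}$}
\newcommand{\f}[1]{\mathit{#1}}

\title{The Complexity of Single-Agent Refinement Modal Logic\\ Across the Modal Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Achilleos and Lampis showed that existential refinement quantifiers can be added
to the modal logic \lo{K} without raising the complexity of satisfiability. We ask
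which other modal logics have this property. We answer the question for all
fifteen single-agent logics of the modal cube, with quantifiers ranging over
refinements in the same frame class. The existential fragment is \PSPACE-complete
for the six logics that are neither transitive nor Euclidean. For the other nine,
including \lo{S4}, \lo{KD45} and \lo{S5}, it is \EXP-complete, already for
formulas with one quantifier. We also classify satisfiability when both
quantifiers are allowed. For twelve of the logics it is complete for exponential
time with polynomially many alternations, as it is for \lo{K}. For \lo{K4},
\lo{KD4} and \lo{S4} it is complete for \emph{doubly} exponential time with
polynomially many alternations.
\end{abstract}

\section{Introduction}

In this paper we ask how the complexity of Refinement Modal Logic (RML) depends on
the frames over which it is interpreted. Our starting point is the theorem of
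Achilleos and Lampis \cite{AL} that, over arbitrary frames, the existential
fragment \RMLE\ is no harder than the basic logic \lo{K}. We first determine what
becomes of this theorem in each logic of the modal cube. We then give matching
upper and lower bounds for satisfiability of the full language in the same logics.

RML \cite{RML} extends modal logic with a quantifier $\exists_r$ and its dual
$\forall_r$. The formula $\exists_r\phi$ says that $\phi$ holds in some model
simulated by the current one. Under the epistemic reading, this means that the
agent can receive information after which $\phi$ is true. Knowledge and belief are
usually modelled by transitive or Euclidean relations, and an update should keep
the model in its class. For this reason Hales, French and Davies
\cite{HFD11,HFD12} studied versions of RML in which both the models and their
refinements are \lo{S5} or \lo{KD45} models, and axiomatized them by reduction to
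the underlying modal logic. Hales \cite{Hales} proved decidability over \lo{K4}
through a translation into the modal $\mu$-calculus. We use the same semantics.

Exact complexity bounds are known over \lo{K}. Bozzelli, van Ditmarsch and
Pinchinat \cite{BDP} proved that single-agent satisfiability is complete for \AEXP,
that is, for alternating exponential time with polynomially many alternations.
They placed \RMLE\ in \lo{NEXP}, and \cite{AL} lowered this to \PSPACE. We know of
no tight bound, for either language, in any of the other fourteen logics. For
\lo{K4} and \lo{S4} there was even reason to doubt that the full language is
elementary. The refinement $\mu$-calculus is not \cite{RML}, and neither is
propositional quantification over transitive trees \cite{BD}.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\hline
Group & Logics & No quantifiers & \RMLE & RML\\
\hline
local & \lo{K}, \lo{KD}, \lo{T}, \lo{KB}, \lo{KDB}, \lo{KTB} & \PSPACE & \PSPACE & \AEXP\\
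Euclidean & \lo{K5}, \lo{KD5}, \lo{K45}, \lo{KD45}, \lo{KB5}, \lo{S5} & \NP & \EXP & \AEXP\\
deep & \lo{K4}, \lo{KD4}, \lo{S4} & \PSPACE & \EXP & \AEEXP\\
\hline
\end{tabular}
\caption{Single-agent satisfiability. All entries are completeness results under
polynomial-time reductions. The quantifier-free column is classical
\cite{Ladner,CL,HR}, and the results for \lo{K} are from \cite{AL,BDP}.}
\label{tab:results}
\end{table}

Table \ref{tab:results} contains our results, with \AEEXP\ denoting the doubly
exponential analogue of \AEXP. Unless $\PSPACE=\EXP$, the existential quantifier
is free in exactly those logics of the cube that have neither positive nor
negative introspection. Under the same assumption it reverses the usual order of
difficulty, since \lo{S5} jumps from \NP\ to \EXP\ and overtakes \lo{K}. The reason
is simple. A refinement can isolate one successor of a state, and the valuation of
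that successor can then be compared bit by bit with the current one. Either
introspection axiom lets us demand such a comparison everywhere.

Most of our work concerns the full language over \lo{K4}, \lo{KD4} and \lo{S4}.
There the same device recovers a successor relation inside a transitive model. We
can therefore describe trees of exponential depth and quantify over sets of their
branches. On the other hand, we show that nesting quantifiers never forces models
of more than doubly exponential size. So the problem is elementary, and it lies
exactly one exponential above the problem for \lo{K}.

Several of our tools are borrowed. Our tableaux reorganize the two-prefix tableaux
of \cite{AL}, and we search for them by Pratt's elimination method \cite{Pratt}.
The idea of shrinking a model to a refinement of itself, so that $\forall_r$
formulas stay true, comes from \cite{BDP}. Over transitive frames we combine it
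with the selection of maximal points, as in Fine \cite{Fine}. Our \EXP-hardness
proof starts from essentially the problem that Hella et al.\ \cite{HKMV} use for
inclusion logic. We do not treat several agents, model checking, or fixed positive
numbers of alternations.

Section \ref{sec:defs} fixes notation and Section \ref{sec:tab} develops tableaux
for all fifteen logics. Section \ref{sec:ex} classifies the existential fragment.
For the full language, the upper bounds are in Section \ref{sec:alg} and the lower
bounds in Section \ref{sec:hard}.

\section{Preliminaries}\label{sec:defs}

A model is a triple $\M=(W,R,V)$, where $R\subseteq W\times W$ and $V(s)$ is the
set of variables true at $s$. We write $R^i(s)$ for the set of states reached from
$s$ in exactly $i$ steps, and $\M|X$ for the submodel induced on $X\subseteq W$. A
\emph{refinement mapping} from $\M$ to $\N=(W',R',V')$ is a relation $Z$ such that,
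whenever $sZt$, we have $V(s)=V'(t)$ and every successor of $t$ is $Z$-related to
some successor of $s$. If $sZt$ for such a $Z$, then $(\N,t)$ \emph{refines}
$(\M,s)$, written $(\N,t)\preceq(\M,s)$. This relation is a preorder. A
\emph{homomorphism} is a map that preserves transitions and keeps valuations
unchanged. If $h\colon\N\to\M$ is a homomorphism, then $(\N,t)\preceq(\M,h(t))$.

The conditions D (serial), T (reflexive), B (symmetric), 4 (transitive) and 5
(Euclidean) define the fifteen frame classes of Table \ref{tab:results}, and we use
the group names given there. We say that $L$ \emph{has} a condition if all its
frames satisfy it. For example, \lo{KB5} has 4. Formulas are given by
\[
\phi::=\top\mid\bot\mid p\mid\neg p\mid\phi\wedge\phi\mid\phi\vee\phi\mid
\Diamond\phi\mid\Box\phi\mid\exists_r\phi\mid\forall_r\phi .
\]
Negation and implication are abbreviations, defined by duality. The fragment
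\RMLE\ omits $\forall_r$. Over a class $L$, formulas are evaluated in $L$-models,
and $\M,s\models\exists_r\psi$ means that $\N,t\models\psi$ for some
\emph{$L$-model} $\N$ with $(\N,t)\preceq(\M,s)$. We call $(\N,t)$ a
\emph{witness}. The clause for $\forall_r$ is dual. Unless we say otherwise, $L$ is
one of the fifteen classes.

\begin{lemma}\label{lem:basic}
Let $\M,\N$ be $L$-models.
\begin{enumerate}
\item[(a)] If $(\N,t)\preceq(\M,s)$, then formulas $\forall_r\psi$ true at $s$ are
true at $t$, and formulas $\exists_r\psi$ true at $t$ are true at $s$.
\item[(b)] Bisimilar states of $L$-models satisfy the same formulas.
\item[(c)] If $(\N,t)\preceq(\M,s)$, then $(\N,t)$ is bisimilar to a pointed
$L$-model that has a homomorphism to $(\M,s)$, and that is finite if $\M$ and $\N$
are.
\item[(d)] Making all variables that do not occur in $\phi$ false does not change
the truth value of $\phi$.
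\end{enumerate}
\end{lemma}
\begin{proof}
Item (a) is transitivity of $\preceq$. Item (b) follows by induction, since
bisimilar states have the same refinements. For (c), take the pairs of a refinement
mapping $Z$ as states. Join two pairs if they are joined in both coordinates, and
copy valuations from $\M$. Conditions T, B, 4 and 5 are inherited from the two
factors. The first projection is a homomorphism. The second is a bisimulation, so D
is inherited as well.

For (d), let $\M^P$ be $\M$ with the variables outside $P$ made false, and use
induction on formulas over $P$. If $\N$ refines $\M$, then $\N^P$ refines $\M^P$.
If $\N$ refines $\M^P$, the construction in (c), with valuations copied from $\M$,
gives a refinement $\N_1$ of $\M$ such that $\N_1^P$ is bisimilar to $\N$. This
handles both quantifiers.
\end{proof}

In the upper bounds, $n$ is the size of the input formula and $P$ is its set of
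variables. By (d), we assume there that all valuations are subsets of $P$.

The \emph{$L$-closure} of a model is obtained by adding the least set of
transitions that enforces those of T, B, 4, 5 which $L$ has. These four conditions
are preserved by taking preimages of relations. Hence \emph{a homomorphism into an
$L$-model is also a homomorphism from the $L$-closure}. For a tree with at least
one edge, the closure is as follows.
\begin{itemize}
\item For local $L$, we add loops if $L$ has T, and converse edges if $L$ has B.
\item For deep $L$, we get the proper descendant relation, with loops for \lo{S4}.
\item For Euclidean $L$, we add all pairs of non-root states, including loops. If
$L$ has 4, the root also sees every non-root state. If $L$ has B, we get all pairs.
\end{itemize}
We will also use a familiar fact about Euclidean models:
\begin{equation}\label{eq:euc}
R(s)\subseteq R^2(s),\qquad\text{and}\qquad R(u)=R^2(s)\ \text{ for all }u\in R^2(s).
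\end{equation}
Indeed, $sRt$ gives $tRt$. So $tRu$ gives $uRt$, and hence $R(u)=R(t)$. Every
successor of $s$ is such a $u$, and therefore $R^2(s)=R(t)$.

\section{Tableaux}\label{sec:tab}

The tableaux of \cite{AL} build a tree of models, each refining its parent. A new
state in one of these models has to appear in its ancestors, but in no other
model. It is thus enough to look at one chain of models at a time. We record such a
chain as a stack of types, and put the frame conditions into a compatibility
relation between types.

Fix a formula $\phi$ of modal depth $d$. For $0\le i\le n$, let $\Phi_i$ consist of
$\top$, $\Diamond\top$ and the subformulas that occur in $\phi$ in the scope of
exactly $i$ quantifiers. A \emph{type} of level $i$ is a pair $\tau=(\Gamma,C)$ of
subsets of $\Phi_i$. Informally, $\Gamma$ holds at the current state and $C$ holds
at all states two steps away. The set $C$ matters only in Euclidean logics. Let
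$\Gamma^\Box=\{\chi\mid\Box\chi\in\Gamma\}$. We write $(\Gamma,C)\to(\Gamma',C')$
if $\Gamma^\Box\subseteq\Gamma'$ and the following hold:
\begin{itemize}
\item if $L$ has B, then $(\Gamma')^\Box\subseteq\Gamma$;
\item if $L$ has 4, then $\Gamma^\Box\subseteq(\Gamma')^\Box$;
\item if $L$ has 5, then $(\Gamma')^\Box\subseteq C=C'\subseteq\Gamma'$;
\item if $L$ has B and 5, then $C\subseteq\Gamma$.
\end{itemize}

A \emph{stack} is a tuple $(v;\tau_0,\dots,\tau_k)$, where $v\subseteq P$ and
$\tau_i=(\Gamma_i,C_i)$ is a type of level $i$. We require that each $\Gamma_i$
omits $\bot$, contains only literals that are true under $v$, contains both parts
of each of its conjunctions, and contains some part of each of its disjunctions. We
also require $\Gamma_i^\Box\subseteq\Gamma_i$ if $L$ has T, and
$\Diamond\top\in\Gamma_i$ if $L$ has D.

A \emph{tableau} for $\phi$ is a possibly infinite tree of \emph{state nodes} and
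\emph{model nodes}, each carrying a stack. The root is a state node with a stack
$(v;\tau_0)$ such that $\phi\in\Gamma_0$. Consider a node with stack
$(v;\tau_0,\dots,\tau_k)$. Its \emph{demands} are the pairs $(i,\chi)$ such that
$\chi\in\Gamma_i$ begins with $\Diamond$ or $\exists_r$, where for a model node we
take only $i=k$. The node has one child for each demand, as follows.
\begin{description}
\item[Rule $\Diamond$.] The child for $(i,\Diamond\psi)$ is a state node with a
stack $(v';\tau'_0,\dots,\tau'_i)$ such that $\psi\in\Gamma'_i$ and
$\tau_j\to\tau'_j$ for all $j\le i$.
\item[Rule $\exists_r$.] The child for $(i,\exists_r\psi)$ is a model node with a
stack $(v;\tau_0,\dots,\tau_i,\tau'_{i+1})$ such that $\psi\in\Gamma'_{i+1}$.
\end{description}
The \emph{height} of a node is the number of $\Diamond$ steps leading to it. A
\emph{short tableau} is defined in the same way, except that nodes of height $d+1$
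have no children. There is no rule for $\forall_r$. Nevertheless we allow this
quantifier in $\phi$, for use in Section \ref{sec:alg}.

We now read a family of trees off a tableau. Position $0$ of the stack is created
at the root, and Rule $\exists_r$ creates position $i+1$ at the new node. All other
positions of a child are inherited from its parent. The \emph{name} of a position
is the node at which it was created. The \emph{state} of a node is its nearest
ancestor, itself included, that is a state node.

For a name $\mu$, let $T_\mu$ consist of the states of the nodes that have a
position named $\mu$. Each $\Diamond$ step that retains this position gives an edge
from the state of the parent to the child. This makes $T_\mu$ a tree, rooted at the
state of $\mu$. Rule $\exists_r$ changes neither the valuation nor the types it
retains. So each $u\in T_\mu$ has a well-defined valuation, and a well-defined type
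$\tau_\mu(u)=(\Gamma_\mu(u),C_\mu(u))$ in the position named $\mu$. The demands of
this type are met at the node $\mu$ if $u$ is the root of $T_\mu$, and at the node
$u$ otherwise. Therefore:
\begin{enumerate}
\item[(T1)] if $u'$ is a child of $u$ in $T_\mu$, then $\tau_\mu(u)\to\tau_\mu(u')$;
\item[(T2)] if $\Diamond\psi\in\Gamma_\mu(u)$, then $\psi\in\Gamma_\mu(u')$ for some
child $u'$ of $u$ in $T_\mu$;
\item[(T3)] if $\exists_r\psi\in\Gamma_\mu(u)$, then $\psi\in\Gamma_\nu(u)$ for some
name $\nu$ such that $T_\nu\subseteq T_\mu$ has root $u$.
\end{enumerate}
In a short tableau, (T2) and (T3) hold for all $u$ of height at most $d$.

\begin{lemma}\label{lem:complete}
Let $\M,s\models\phi$. Then $\phi$ has a tableau with the following property. For
each name $\mu$ there are an $L$-model $\N_\mu$ and a homomorphism
$h_\mu\colon T_\mu\to\N_\mu$ such that all of $\Gamma_\mu(u)$ is true at $h_\mu(u)$,
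for every $u$. When $\mu$ is the root, $\N_\mu=\M$ and $h_\mu(\mu)=s$.
\end{lemma}
\begin{proof}
The \emph{true type} of level $i$ of a state $t$ is $(\Gamma,C)$, where $\Gamma$
contains the members of $\Phi_i$ true at $t$, and $C$ contains those true
throughout $R^2(t)$. In an $L$-model, the true types at the two ends of a
transition are related by $\to$. For the last two conditions this follows from
\eqref{eq:euc}, using that $t\in R^2(t)$ if the model is symmetric and $t$ has a
successor. The other conditions are immediate.

We attach to each node a chain $(\N_0,t_0)\succeq\dots\succeq(\N_k,t_k)$ of pointed
$L$-models, starting with $(\M,s)$ at the root. The stack of the node consists of
their common valuation and their true types. For a demand $(i,\exists_r\psi)$, we
cut the chain after position $i$ and append a witness. For a demand
$(i,\Diamond\psi)$, we cut it after position $i$ and move to a successor $t'_i$ of
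$t_i$ that satisfies $\psi$. Then, for $j=i-1,\dots,0$, the definition of
refinement supplies a successor $t'_j$ of $t_j$ with
$(\N_j,t'_j)\succeq(\N_{j+1},t'_{j+1})$. The model in a position named $\mu$ never
changes. We take it as $\N_\mu$, and the attached states define $h_\mu$.
\end{proof}

\begin{lemma}\label{lem:sound}
An \RMLE\ formula that has a tableau is satisfiable over $L$. If $L$ is local, a
short tableau suffices.
\end{lemma}
\begin{proof}
Let $\M_\mu$ be the $L$-closure of $T_\mu$. If $L$ has D, then $\M_\mu$ is serial by
(T2) for $\Diamond\top$. So it is an $L$-model.

We first check that $\Gamma_\mu(u)^\Box\subseteq\Gamma_\mu(u')$ for every transition
$(u,u')$ of $\M_\mu$. Loops due to T are covered by the definition of a stack. Tree
edges, and their converses when $L$ has B, are covered by (T1). If $L$ has 4, the
sets $\Gamma_\mu(u)^\Box$ grow along edges, which covers all proper descendants
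$u'$ of $u$. Finally, let $L$ have 5 and let $T_\mu$ have an edge. All its types
then have the same second component $C$, and
$\Gamma_\mu(u)^\Box\subseteq C\subseteq\Gamma_\mu(u)$ for each non-root $u$. At the
root, the first inclusion holds if $L$ has 4 and the second holds if $L$ has B.
This covers the remaining transitions.

We now show by induction on $\chi$ that $\chi\in\Gamma_\mu(u)$ implies
$\M_\mu,u\models\chi$. The propositional cases hold by the definition of a stack,
the case $\Diamond$ by (T2), and the case $\Box$ by the preceding paragraph. For
$\exists_r\psi$, take $\nu$ as in (T3). The inclusion of $T_\nu$ in $\M_\mu$ is a
homomorphism, hence also a homomorphism from $\M_\nu$. By induction, $(\M_\nu,u)$ is
a witness.

Now let $L$ be local and the tableau short. If $L=\lo{KD}$, we add a loop at each
state of height $d+1$ in each $\M_\mu$. This makes the models serial, and the
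inclusions remain homomorphisms. If $L=\lo{KDB}$, every $T_\mu$ has an edge,
because its root has height at most $d$. So its symmetric closure is serial. In the
other local logics $\M_\mu$ is automatically an $L$-model. A transition increases
the height by at most one. The same induction therefore works for those pairs
$\chi,u$ for which the modal depth of $\chi$ plus the height of $u$ is at most $d$.
This includes $\phi$ at the root.
\end{proof}

\begin{lemma}\label{lem:size}
There are $2^{O(n)}$ stacks. A short tableau has branches of length $O(n^2)$ and
has $2^{n^{O(1)}}$ nodes.
\end{lemma}
\begin{proof}
We have $\sum_i|\Phi_i|=O(n)$, which bounds the number of stacks and shows that a
node has $O(n)$ children. An $\exists_r$ step from a model node lengthens the stack,
so there are at most $n$ consecutive $\exists_r$ steps. A branch of a short tableau
has at most $d+1$ other steps.
\end{proof}

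\section{The Existential Fragment}\label{sec:ex}

The upper bounds follow quickly from the tableaux. For the lower bound we need a
way to compare a state with one of its successors. Let $\rho$ be a propositional
formula in negation normal form over some variables and their primed copies. We
write $\rho(u,u')$ if $\rho$ is true when the unprimed variables are read at $u$
and the primed ones at $u'$. For a propositional formula $o$, let $\rho[o]$ be the
conjunction of $\Diamond o$ with the formula obtained from $\rho$ by replacing each
primed literal $l'$ by $\Box(o\to l)$.

\begin{lemma}\label{lem:step}
\begin{enumerate}
\item[(a)] If $\rho[o]$ holds in a refinement of $(\M,u)$, then $\rho(u,u')$ for
some successor $u'$ of $u$ in $\M$.
\item[(b)] If $u'$ is the only successor of $u$ that satisfies $o$, and
$\rho(u,u')$, then $\rho[o]$ holds at $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
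For (a), pick a successor satisfying $o$ in the refinement. It satisfies every
literal $l$ for which $\Box(o\to l)$ holds, and $\rho$ is monotone in its literals.
Some successor of $u$ in $\M$ has the same valuation. In (b), $\Box(o\to l)$ holds
at $u$ exactly when $l$ holds at $u'$.
\end{proof}

\begin{theorem}\label{thm:ex}
Satisfiability for \RMLE\ is \PSPACE-complete over each of the six local logics. It
is \EXP-complete over each of the nine Euclidean or deep logics, even for formulas
of modal depth three with a single quantifier.
\end{theorem}
\begin{proof}
For the \EXP\ bound, list all stacks, each once as a state node and once as a model
node. Repeatedly delete any entry with a demand for which no suitable child is left
in the list. A tableau exists if and only if a possible root survives. By Lemmata
\ref{lem:complete}--\ref{lem:size}, this decides satisfiability in time $2^{O(n)}$.

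For local $L$, an alternating machine searches for a short tableau. It guesses the
root, and then alternately chooses a demand universally and guesses a child for it.
By Lemma \ref{lem:size} it runs in polynomial time, so the problem is in \PSPACE\
\cite{CKS}. Hardness holds without quantifiers \cite{Ladner,CL}.

It remains to prove \EXP-hardness. By \cite{CKS}, we may start from an input to an
alternating polynomial-space machine, all of whose computations halt, and whose
non-halting configurations have two successors. Encode configurations by
valuations, and let $\iota$ describe the initial one. For $i\in\{0,1\}$, let
$\rho_i(a,a')$ be a propositional formula of polynomial size saying that one of the
following holds: $a$ is universal and $a'$ is its $i$-th successor; $a$ is
existential and $a'$ is one of its successors; $a$ is accepting and $a'=a$. Call a
set $S$ of valuations \emph{closed} if for all $a\in S$ and both $i$ there is
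$a'\in S$ with $\rho_i(a,a')$. Since all computations halt, the machine accepts if
and only if some closed set contains the initial configuration. Using two new
variables $e$ and $f$, let
\[
\phi=\Diamond\Diamond\iota\wedge\Box\Box\,\exists_r\Big(
\big(\rho_0[e\wedge\neg f]\wedge\rho_1[e\wedge f]\big)\vee
\big(\rho_0[\neg e\wedge\neg f]\wedge\rho_1[\neg e\wedge f]\big)\Big).
\]

Suppose that $\M,s\models\phi$. Successors of states in $R^2(s)$ are again in
$R^2(s)$, by transitivity or by \eqref{eq:euc}. By Lemma \ref{lem:step}(a), the
valuations found in $R^2(s)$, with $e$ and $f$ ignored, form a closed set. This set
contains the initial configuration.

Conversely, let $S$ be such a set. Take the model on $S\times\{0,1\}^2$ with the
universal relation, where the two bits give the values of $e$ and $f$. This model
and all its induced submodels belong to every logic of the cube. Given a state
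$u=(a,x,y)$, choose $a_0,a_1\in S$ with $\rho_i(a,a_i)$. By Lemma
\ref{lem:step}(b), the submodel on $\{u,(a_0,1-x,0),(a_1,1-x,1)\}$ is a witness for
the quantifier at $u$. So $\phi$ is satisfiable.
\end{proof}

The reduction uses very little about $L$. It applies to every class of frames that
contains all finite universal relations and satisfies $R^3\subseteq R^2$.

\section{A Satisfiability Algorithm for the Full Logic}\label{sec:alg}

Our plan is to show that the initial model and all witnesses can be taken small.
The formula can then be evaluated directly. For the local and Euclidean logics this
needs little further work. We postpone \lo{KD}, where a model may have no small
serial refinement at all.

\begin{lemma}\label{lem:small}
Let $L\neq\lo{KD}$ be local or Euclidean, and let $\phi$ have size at most $n$. If
$\M,s\models\phi$, then $\phi$ holds in a pointed $L$-model that refines $(\M,s)$
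and has $2^{n^{O(1)}}$ states.
\end{lemma}
\begin{proof}
Let $L$ be Euclidean. By \eqref{eq:euc}, the submodel generated by $s$ consists of
$s$ and the set $R^2(s)$, on which the relation is universal. Merging the states of
$R^2(s)$ that have equal valuations gives a bisimilar $L$-model with at most
$2^n+1$ states.

Let $L$ be local. Cut the tableau of Lemma \ref{lem:complete} at height $d+1$, and
form the models $\M_\mu$ as in Lemma \ref{lem:sound}. Since $L\ne\lo{KD}$, each
$\M_\mu$ is just the closure of $T_\mu$. Hence
$(\M_\mu,u)\preceq(\N_\mu,h_\mu(u))$. By Lemma \ref{lem:basic}(a), every formula
$\forall_r\psi\in\Gamma_\mu(u)$ holds at $(\M_\mu,u)$. This supplies the one missing
case of the induction in Lemma \ref{lem:sound}. The model named by the root
therefore satisfies $\phi$ and refines $(\M,s)$. Lemma \ref{lem:size} bounds its
size.
\end{proof}

For the deep logics we proceed in two steps. We first make the witnesses finite,
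with no control over their size, and then shrink them. The first step follows the
route through the modal $\mu$-calculus taken in \cite{Hales}. It uses two published
results about the class of all models.
\begin{enumerate}
\item[(F1)] For each $\mu$-calculus formula $\theta$, the pointed models that have a
refinement satisfying $\theta$ are defined by a $\mu$-calculus formula
(\cite[Section 6]{RML}; see also \cite{DH}).
\item[(F2)] Every satisfiable $\mu$-calculus formula has a finite model
\cite{Kozen}.
\end{enumerate}

\begin{lemma}\label{lem:finite}
Let $L$ be deep. Every satisfiable RML formula has a finite $L$-model. Every
formula $\exists_r\psi$ that is true in a finite $L$-model has a finite witness.
\end{lemma}
\begin{proof}
For a $\mu$-calculus formula $\theta$, obtain $\theta^L$ by recursively replacing
$\Diamond\chi$ with $\mu X.\Diamond(\chi\vee X)$, or with $\mu X.(\chi\vee\Diamond X)$
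if $L=\lo{S4}$, and treating $\Box$ dually. For \lo{KD4}, add the conjunct
$\nu X.(\Diamond\top\wedge\Box X)$. A model generated by $t$ satisfies $\theta^L$ at
$t$ if and only if its $L$-closure is an $L$-model satisfying $\theta$ at $t$.

Suppose that $\theta$ is equivalent to $\psi$ on $L$-models, and let $\M$ be an
$L$-model. We claim that $\M,s\models\exists_r\psi$ if and only if $(\M,s)$ has a
refinement, not necessarily in $L$, that satisfies $\theta^L$. One direction holds
because a witness is its own closure. For the other, Lemma \ref{lem:basic}(c) for
\lo{K} lets us assume that the refinement has a homomorphism to $(\M,s)$, and we
may also assume that it is generated by its point. Its $L$-closure is then a
witness. This witness is finite if $\M$ and the given refinement are finite.

By the claim, (F1) and induction, every RML formula is equivalent on $L$-models to
some $\mu$-calculus formula $\theta$. Applying (F2) to $\theta^L$, and closing the
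generated submodel, gives the first statement. If $\M$ is finite, the refinements
of $(\M,s)$ are definable in the $\mu$-calculus. They form the component $X_s$ of
the greatest solution of the system
\[
X_u=\bigwedge_{p\in V(u)}p\ \wedge\bigwedge_{p\in P\setminus V(u)}\neg p\ \wedge\
\Box\bigvee_{uRu'}X_{u'}\qquad(u\in W).
\]
Applying (F2) to the conjunction of this formula with $\theta^L$ gives the second
statement.
\end{proof}

The second step rests on the following observation. If $uRu'$ in a transitive model
and the two states have the same valuation, then $u'$ is a refinement of $u$. A
state can therefore leave all its obligations, including those of the form
$\exists_r\psi$, to a later state that looks the same. Along any path, new witnesses
will then be needed only exponentially many times.

\begin{lemma}\label{lem:select}
Let $L$ be deep, let $\M$ be a finite $L$-model, and let $\M,s\models\phi$, where
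$\phi$ has size at most $n$. Then there is a set $X\ni s$ of size
$2^{2^{O(n^2)}}$ such that $\M|X$ is an $L$-model and $\M|X,s\models\phi$.
\end{lemma}
\begin{proof}
For fixed $n$, we prove a bound $S_q$ by induction on the quantifier depth $q$ of
$\phi$. Put $S_{-1}=1$. The \emph{profile} of a state consists of its valuation and
the set of formulas of $\Phi_0$ that it satisfies. There are at most $c=2^{2n+2}$
profiles. Write $u\le u'$ if $u=u'$ or $uRu'$. A \emph{cluster} is an equivalence
class of this preorder.

Call $u$ \emph{final} if all $u'\ge u$ with the same profile lie in the cluster of
$u$. In each cluster, choose one \emph{representative} from the final states of
each profile. As $\M$ is finite, we can fix for every $u$ a representative
$\hat u\ge u$ with the profile of $u$. By construction, distinct representatives
$x\le y$ have different profiles.

For each representative $x$ we define a set $D(x)$ of states $u\ge x$. For every
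$\Diamond\psi\in\Phi_0$ true at $x$, we include one successor of $x$ that satisfies
$\psi$. For every $\exists_r\psi\in\Phi_0$ true at $x$, Lemmata \ref{lem:finite} and
\ref{lem:basic}(c) give a finite witness with a homomorphism to $(\M,x)$. By the
induction hypothesis we can restrict it to at most $S_{q-1}$ states. We also discard
the states that are not reachable from its point, and we include the image of what
remains in $D(x)$. Thus $|D(x)|\le b$, where $b=(n+2)S_{q-1}$.

Let $Y$ be the least set that contains $\hat s$, and that contains $\hat u$ whenever
$x\in Y$ and $u\in D(x)$. Let
\[
X=\{s\}\cup Y\cup\bigcup_{x\in Y}D(x).
\]
Each member of $Y$ is reached from $\hat s$ through a $\le$-increasing sequence of
distinct representatives, with at most $b$ choices at each step. Their profiles are
distinct, so the sequence has at most $c$ members. Hence $|Y|<b^c$, and we can take
$S_q=b^{c+2}$. This gives
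\[
\log S_q=(c+2)\big(\log(n+2)+\log S_{q-1}\big),
\]
and so $\log S_n=2^{O(n^2)}$.

For every $u\in X$ there is some $x\in Y$ with $x\ge u$ and the same profile. By
transitivity, all successors of $x$ are successors of $u$. In particular, if
$L=\lo{KD4}$, the successor chosen for $\Diamond\top$ shows that $\M|X$ is serial.
So $\M|X$ is an $L$-model.

Finally, we show by induction on $\chi\in\Phi_0$ that $\M,u\models\chi$ implies
$\M|X,u\models\chi$ for all $u\in X$. The propositional cases and the case $\Box$
are immediate, and $\forall_r$ is Lemma \ref{lem:basic}(a). For the other two, take
$x\in Y$ as in the preceding paragraph. If $\chi=\Diamond\psi$, the successor chosen
for $x$ is also a successor of $u$. If $\chi=\exists_r\psi$, the witness chosen for
$x$ maps into $X$, so it refines $(\M|X,x)$. Moreover $(\M|X,x)\preceq(\M|X,u)$,
because the identity together with the pair $(u,x)$ is a refinement mapping. So the
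same witness works at $u$.
\end{proof}

\begin{theorem}\label{thm:upper}
Satisfiability for RML is in \AEXP\ over each local or Euclidean logic, and in
\AEEXP\ over each deep logic.
\end{theorem}
\begin{proof}
Assume first that $L\ne\lo{KD}$, and let $S$ be the bound of Lemma \ref{lem:small}
or Lemma \ref{lem:select}. The machine guesses a pointed $L$-model with at most $S$
states and evaluates $\phi$ from the top down. It branches existentially at $\vee$
and $\Diamond$, and universally at $\wedge$ and $\Box$. At $\exists_r\psi$ it guesses
a pointed $L$-model with at most $S$ states, and tests in time polynomial in $S$
whether this refines the current one. If not, it rejects. Otherwise it evaluates
$\psi$ there. At $\forall_r\psi$ it acts dually. Correctness follows from Lemmata
\ref{lem:small}--\ref{lem:select}, applied to $\psi$ or to its negation. The running
time is polynomial in $S$ and $n$, and there are $O(n)$ alternations.

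We reduce \lo{KD} to \lo{K}. Let $\sigma_d=\bigwedge_{i<d}\Box^i\Diamond\top$. For
$\psi$ of modal depth at most $d$, define $\psi^d$ by letting the translation
commute with the propositional connectives and setting
\[
(\Diamond\chi)^d=\Diamond\chi^{d-1},\qquad
(\exists_r\chi)^d=\exists_r(\sigma_d\wedge\chi^d),
\]
and dually for $\Box$ and $\forall_r$. Suppose that $\M$ is serial and that $(\M,s)$
and $(\M',s')$ are $d$-bisimilar, that is, bisimilar for $d$ steps. We claim that
$\M,s\models\psi$ over \lo{KD} if and only if $\M',s'\models\psi^d$ over \lo{K}.

In the induction, only $\exists_r\chi$ needs comment. Take a witness on either side,
unravel it, and cut the result at depth $d$. The resulting tree $U$ is $d$-bisimilar
to the witness and has all its leaves at depth $d$. Working down from the root, we
obtain a homomorphism from $U$ to the model on that side, and hence, by
$d$-bisimilarity, to the other model as well. So $U$ refines $(\M',s')$ and satisfies
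$\sigma_d$. If we continue each leaf by a copy of an infinite path leaving its image
in $\M$, we get a serial refinement of $(\M,s)$ that is $d$-bisimilar to $U$. By the
induction hypothesis for $\chi$, one of these is a witness on the other side.

Every model of $\sigma_d$ is $d$-bisimilar to a serial one: unravel it, cut at depth
$d$, and put loops on the leaves. Thus $\phi$ is satisfiable over \lo{KD} if and
only if $\sigma_d\wedge\phi^d$ is satisfiable over \lo{K}.
\end{proof}

\section{Lower Bounds for the Full Logic}\label{sec:hard}

We prove both lower bounds with one reduction, which encodes Boolean functions on
$\ell$-bit addresses by sets of branches of a tree. Let $m\geq 2$ be an even number,
given in unary. In the \emph{short case}, $\ell=m$ and $L$ is any logic of the cube.
In the \emph{long case}, $\ell=2^m$ and $L$ is deep.

An \emph{address} is a number modulo $2^\ell$, written with $\ell$ bits, least
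significant first. Put $g=2^{\ell/2}$ and $(\delta_0,\delta_1,\delta_2)=(0,1,g)$. We
reduce from the problem of deciding sentences
\begin{equation}\label{eq:so}
Q_1F_1\cdots Q_kF_k\ \forall x\ \theta(x).
\end{equation}
Here each $Q_j$ is $\exists$ or $\forall$, the $F_j$ range over functions from
addresses to $\{0,1\}$, and $\theta$ is a Boolean combination of the atoms
$F_j(x+\delta_c)=1$, $\ x\equiv0\pmod g$ and $x<g$.

\begin{lemma}\label{lem:so}
Deciding \eqref{eq:so} is \AEXP-hard for $\ell=m$, and \AEEXP-hard for $\ell=2^m$.
\end{lemma}
\begin{proof}
This is the usual encoding of a computation table. Take an input to a one-tape
alternating machine with binary branching. Choose $m$, polynomial in the input
length, so that $g$ exceeds the time and space used. The machine has polynomially
many phases, each purely existential or purely universal, and we record the number
of the current phase in its state. For phase $j$ we use a function $F_j$, quantified
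according to the kind of that phase. If step $i$ belongs to phase $j$, the machine
takes the branch $F_j(ig)$. These functions determine a run, and the input is
accepted if and only if the quantified statement that this run accepts is true.

A last block of existential functions describes the run, with cell $y$ at time $i$
stored at address $ig+y$. Each address holds the contents of its cell, including the
state if the head is there, and the contents of the two neighbouring cells. It also
holds copies of the bits $F_j(ig)$ and the value $\min(y,n_0)$, where $n_0$ is the
input length. Two further bits mark column $0$ and row $0$. The last two atoms force
these marks to be correct, so $\theta$ can tell when $x+1$ or $x+g$ wraps around.
Consistency within a row is a condition on $x$ and $x+1$. The transitions are a
condition on $x$ and $x+g$. The initial row and the absence of a rejecting state are
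conditions on $x$. All of these have polynomial size.
\end{proof}

\paragraph{The tree.}
Fix a sentence \eqref{eq:so} and let $H=\ell+2$. We define a tree $\T$ of depth $H$.
Its root has three children $(c,\varepsilon)$, for $c\in\{0,1,2\}$. A node $(c,w)$,
where $w$ is a bit string shorter than $\ell$, has the children $(c,w0)$ and
$(c,w1)$. For an address $x$, the children of $(c,x)$ are the leaves $(c,x,j,b)$,
where $1\le j\le k$ and $b\in\{0,1\}$. Such a leaf stands for the assertion
$F_j(x+\delta_c)=b$.

Each node has a valuation, its \emph{label}, over polynomially many variables. The
label holds the depth $\lambda$ of the node in binary. At the root all variables are
false. The label of $(c,w)$ also holds the following data:
\begin{itemize}
\item the number $c$;
\item the last $m$ bits of $w$, in a field $\f{base}$;
\item the last $m$ of the first $|w|$ bits of the sum $w+\delta_c$, in a field
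$\f{sum}$, and separately the current carry of this addition;
\item two flags, telling whether $w$ has a $1$ among its first $\ell/2$ bits and
whether it has a $1$ among the others.
\end{itemize}
Both fields are padded with zeros while $|w|<m$. A leaf copies these data from its
parent and adds $j$ and $b$. Its flags give the truth values of $x\equiv0\pmod g$ and
$x<g$. One more variable, $z$, is false in all labels. Any condition on $\lambda$ in
a formula is understood to include the conjunct $\neg z$.

A \emph{direction} $\alpha$ is one of the $3+2+2k$ ways to choose a child. The label
of a child is computed from that of its parent by incrementing $\lambda$, comparing
it with constants, shifting the fields and performing one step of an addition. So
there is a propositional formula $\rho_\alpha$ of polynomial size with the following
property. If $u$ carries the label of a node, then $\rho_\alpha(u,u')$ holds exactly
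when this node has a child in direction $\alpha$ and $u'$ carries the label of that
child.

The \emph{word} of a leaf is the sequence of labels on its branch. It determines the
leaf. The words of $(c,x,j,b)$ and $(c',x',j',b')$ agree on $\f{base}$ at all depths
exactly when $x=x'$. They agree on $\f{sum}$ at all depths exactly when
$x+\delta_c=x'+\delta_{c'}$. A leaf \emph{occurs} in $(\M,s)$ if some path from $s$
carries its word. A leaf that occurs in a refinement of $(\M,s)$ also occurs in
$(\M,s)$.

\paragraph{From trees to $L$-models.}
Call a state \emph{visible} if it is at most $H$ steps from the point of evaluation.
Let $\boxplus\psi$ be $\bigwedge_{i\le H}\Box^i\psi$ in the short case and
$\psi\wedge\Box\psi$ in the long case. In both cases it says that $\psi$ holds at all
visible states.

Let $\f{adm}$ say that the current state carries the label of the root. If
$L=\lo{KD4}$, it has the further conjunct $\boxplus((\lambda=H\vee z)\to\Box z)$. A
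pointed $L$-model is \emph{admissible} if it satisfies $\f{adm}$. Since $\f{adm}$
contains no diamonds or quantifiers, a refinement in $L$ of an admissible model is
admissible.

A \emph{pattern} is a finite tree in which every branch carries the word of a leaf
of $\T$. A \emph{completion} of a pattern is its $L$-closure, with one proviso. If
$L$ is \lo{KD} or \lo{KD4}, we first attach an infinite path to every leaf. The new
states may have any valuations, except that for \lo{KD4} they must satisfy $z$. The
description of closures in Section \ref{sec:defs} shows that every completion is an
admissible $L$-model. Its visible states are the nodes of the pattern and, for
\lo{KD4}, the new states.

Let $e$ be the lowest bit of $\lambda$, and let
$\f{step}_\alpha=\exists_r\big(\rho_\alpha[e\wedge\neg z]\vee
\rho_\alpha[\neg e\wedge\neg z]\big)$.

\begin{lemma}\label{lem:pattern}
Let $U$ be a pattern.
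\begin{enumerate}
\item[(a)] If $U$ has a homomorphism to an admissible $(\M,s)$ that sends the root to
$s$, then some completion of $U$ refines $(\M,s)$.
\item[(b)] If a node $u$ of $U$ has a child $u'$ in direction $\alpha$, then
$\f{step}_\alpha$ holds at $u$ in every completion.
\item[(c)] A leaf occurs in a completion of $U$ if and only if a branch of $U$
carries its word.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For \lo{KD} and \lo{KD4}, attach to each leaf a copy of an infinite path leaving
its image. For \lo{KD4} the new states satisfy $z$, by admissibility. In all cases
the homomorphism then passes to the closure.

(b) Take the submodel induced on $u$ and $u'$. For \lo{KD} add the descendants of
$u'$, and for \lo{KD4} add the states satisfying $z$. This submodel inherits T, B, 4
and 5. It is serial if $L$ has D: for \lo{KD} and \lo{KD4} by the added states, and
otherwise because $u'$ sees $u$ (by B) or itself (by T or 5). The nodes $u$ and $u'$
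disagree on $e$. So $u'$ is the only successor of $u$ that satisfies $\neg z$ and has
the same value of $e$ as $u'$. Now apply Lemma \ref{lem:step}(b).

(c) Only one direction needs proof. In the short case, a path carrying the word of a
leaf ends at a leaf of $U$. The label there already determines $(c,x,j,b)$, since
$\f{base}$ holds all of $x$. In the long case, every transition is a loop or leads to
a descendant. So a path on which $\lambda$ takes the values $0,1,\dots,H$ is a branch
of $U$.
\end{proof}

\paragraph{Testing and comparing branches.}
For a propositional formula $\beta$, let
\[
\f{path}(\beta)=\exists_r\boxplus\Big(\big(\lambda<H\to\textstyle\bigvee_\alpha
\f{step}_\alpha\big)\wedge(\lambda=H\to\beta)\Big).
\]
For a field $A\in\{\f{base},\f{sum}\}$, in the short case we put
\[
\f{agree}(A)=\bigwedge_{i\le H}\bigwedge_{p\in A}
\big(\boxplus(\lambda=i\to p)\vee\boxplus(\lambda=i\to\neg p)\big).
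\]
In the long case there are too many depths to list, so we let a quantifier choose
one. Writing $o$ for $\lambda>0$, we put
\[
\f{agree}(A)=\neg\exists_r\Big(\bigvee_{p\in A}\big(\Diamond(o\wedge p)\wedge
\Diamond(o\wedge\neg p)\big)\wedge
\bigwedge_{p\text{ a bit of }\lambda}\big(\Box(o\to p)\vee\Box(o\to\neg p)\big)\Big).
\]

\begin{lemma}\label{lem:test}
Let $(\M,s)$ be admissible.
\begin{enumerate}
\item[(a)] $\f{path}(\beta)$ holds if and only if some leaf whose label satisfies
$\beta$ occurs.
\item[(b)] If $\f{agree}(A)$ holds, then the words of all occurring leaves agree on
$A$ at every depth.
\item[(c)] Let $\Lambda$ be a non-empty set of occurring leaves whose words agree on
$A$ at every depth. Then $(\M,s)$ has a refinement in $L$ that satisfies
$\f{agree}(A)$ and in which all leaves of $\Lambda$ occur.
\end{enumerate}
\end{lemma}
\begin{proof}
Given a non-empty set $\Lambda$ of occurring leaves, form a pattern from one branch
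for each of them, with only the root in common. It has a homomorphism to $(\M,s)$.
By Lemma \ref{lem:pattern}(a), it has a completion $\N_\Lambda$ that refines
$(\M,s)$.

(a) If such a leaf occurs, let $\Lambda$ consist of this leaf. Then $\N_\Lambda$ is a
witness, by Lemma \ref{lem:pattern}(b). Conversely, start at the point of a witness
and apply Lemma \ref{lem:step}(a) $H$ times. All states met are visible, and we
obtain the word of a leaf that satisfies $\beta$. This leaf also occurs in $(\M,s)$.

(b) The short case is immediate. In the long case, suppose that two occurring leaves
disagree on $A$ at some depth, which must be positive, and let $\Lambda$ consist of
these two. Restrict $\N_\Lambda$ to the root, the two nodes at that depth and the
states satisfying $z$. This is an $L$-model, and it is a witness against
$\f{agree}(A)$.

(c) Take $\N_\Lambda$. Any two of its visible states that satisfy $\neg z$ and have
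the same $\lambda$ agree on $A$. This settles the short case. In the long case, a
witness against $\f{agree}(A)$ would give two successors of the root of $\N_\Lambda$
that violate this property.
\end{proof}

\paragraph{Quantifying over functions.}
For $\bar F=(F_1,\dots,F_i)$ with $0\le i\le k$, let $\T(\bar F)$ be the pattern
obtained from $\T$ by deleting the leaves $(c,x,j,b)$ with $j\le i$ and
$b\ne F_j(x+\delta_c)$. Thus the first $i$ functions have been chosen, while both
values remain available for the others. An admissible $(\M,s)$ \emph{represents}
$\bar F$ if $\T(\bar F)$ has a homomorphism to $\M$ that sends the root to $s$, and
only leaves of $\T(\bar F)$ occur in $(\M,s)$.

Let $\f{full}_i$ be $\boxplus$ applied to the conjunction of the following
implications:
\begin{itemize}
\item if $\lambda=0$, then $\f{step}_\alpha$ for the three directions leaving the
root;
\item if $1\le\lambda\le\ell$, then $\f{step}_\alpha$ for the two directions that
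append a bit;
\item if $\lambda=\ell+1$, then
$\bigwedge_{j\le i}(\f{step}_{(j,0)}\vee\f{step}_{(j,1)})\wedge
\bigwedge_{j>i}(\f{step}_{(j,0)}\wedge\f{step}_{(j,1)})$.
\end{itemize}
Let $\beta_{j,b}$ say that a leaf label holds $j$ and $b$, and put
\[
\f{clash}_j=\exists_r\big(\f{agree}(\f{sum})\wedge\f{path}(\beta_{j,0})\wedge
\f{path}(\beta_{j,1})\big),\qquad
\f{stage}_i=\f{full}_i\wedge\bigwedge_{j\le i}\neg\f{clash}_j .
\]
By Lemma \ref{lem:test}, an admissible model satisfies $\f{clash}_j$ if and only if
two leaves $(c,x,j,0)$ and $(c',x',j,1)$ with $x+\delta_c=x'+\delta_{c'}$ occur in it.

\begin{lemma}\label{lem:stage}
\begin{enumerate}
\item[(a)] An admissible model of $\f{stage}_i$ represents some tuple
$(F_1,\dots,F_i)$.
\item[(b)] Every completion of $\T(F_1,\dots,F_i)$ represents $(F_1,\dots,F_i)$ and
satisfies $\f{stage}_i$.
\item[(c)] Let $(\M,s)$ represent $\bar F=(F_1,\dots,F_i)$, where $i<k$. The tuples
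of length $i+1$ that are represented by its refinements in $L$ satisfying
$\f{stage}_{i+1}$ are exactly the extensions of $\bar F$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Using $\f{full}_i$ and Lemma \ref{lem:step}(a), we build from the root down a
homomorphism from a subtree $U$ of $\T$ into the model. The tree $U$ contains all
inner nodes and all leaves with $j>i$. For all $c$, $x$ and $j\le i$, it contains at
least one leaf $(c,x,j,b)$. For $j\le i$, let $F_j(x)$ be a value $b$ such that
$(0,x,j,b)$ is in $U$. Since $\f{clash}_j$ fails, every occurring leaf $(c,x,j,b)$
has $b=F_j(x+\delta_c)$. So only leaves of $\T(\bar F)$ occur. The leaves of $U$ do
occur, and hence $U=\T(\bar F)$.

(b) Lemma \ref{lem:pattern}(b) gives $\f{full}_i$. By Lemma \ref{lem:pattern}(c), the
completion represents the tuple, and so it has no clash for $j\le i$.

(c) Suppose that a refinement represents $(G_1,\dots,G_{i+1})$. Its leaves
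$(0,x,j,G_j(x))$ also occur in $(\M,s)$, so $G_j=F_j$ for $j\le i$. Conversely, for
any $F_{i+1}$, the pattern $\T(\bar F,F_{i+1})\subseteq\T(\bar F)$ has a homomorphism
to $(\M,s)$. By Lemma \ref{lem:pattern}(a), one of its completions refines $(\M,s)$,
and (b) applies to it.
\end{proof}

\begin{theorem}\label{thm:full}
Satisfiability for RML is \AEXP-complete over each of the twelve local or Euclidean
logics. It is \AEEXP-complete over \lo{K4}, \lo{KD4} and \lo{S4}.
\end{theorem}
\begin{proof}
The upper bounds are Theorem \ref{thm:upper}. For the lower bounds, it remains to
test the matrix of \eqref{eq:so}. Write $\neg\theta$ in negation normal form. Replace
each literal $F_j(x+\delta_c)=b$ by $\f{path}(\beta)$, where $\beta$ says that the
label holds $c$, $j$ and $b$. Replace each of the other literals by
$\f{path}(\beta)$, where $\beta$ is the corresponding condition on a flag. Call the
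result $\eta$, and let $\f{bad}=\exists_r(\f{agree}(\f{base})\wedge\eta)$.

Let $(\M,s)$ represent $(F_1,\dots,F_k)$. We claim that it satisfies $\f{bad}$ if and
only if $\theta(x)$ fails for some $x$. Suppose that $\theta(x)$ fails, and apply
Lemma \ref{lem:test}(c) to the leaves $(c,x,j,F_j(x+\delta_c))$, for all $c$ and $j$.
In the resulting refinement, the replacement of every literal that is true at $x$
holds, and so $\eta$ holds. Conversely, take a witness for $\f{bad}$. By Lemma
\ref{lem:test}(b), there is an address $x$ shared by all leaves that occur in it.
These leaves belong to $\T(F_1,\dots,F_k)$. By Lemma \ref{lem:test}(a), every literal
whose replacement holds is therefore true at $x$. Since $\eta$ holds, $\theta(x)$
fails.

Now put $\psi_k=\neg\f{bad}$, and for $i=k,\dots,1$ let
\[
\psi_{i-1}=\begin{cases}
\exists_r(\f{stage}_i\wedge\psi_i)&\text{if }Q_i=\exists,\\
\forall_r(\f{stage}_i\to\psi_i)&\text{if }Q_i=\forall.
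\end{cases}
\]
By downward induction on $i$, a model representing $(F_1,\dots,F_i)$ satisfies
$\psi_i$ if and only if $Q_{i+1}F_{i+1}\cdots Q_kF_k\,\forall x\,\theta(x)$ is true.
The base case is the claim, and the step follows from Lemma \ref{lem:stage}(a) and
(c). By Lemma \ref{lem:stage}(a) and (b) for $i=0$, the formula
\[
\f{adm}\wedge\f{stage}_0\wedge\psi_0
\]
is thus satisfiable over $L$ if and only if \eqref{eq:so} is true. The operator
$\boxplus$ is never nested, so this formula can be written in polynomial time. Lemma
\ref{lem:so} now gives \AEXP-hardness for every logic of the cube from the short
case, and \AEEXP-hardness for the deep logics from the long case.
\end{proof}

\end{document}
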